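# On Choosing m from Finitely Many Resamples in the m Out of n Bootstrap, and the Unbiasedness of Smirnov's Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rule of Bickel, Götze and van Zwet selects the resample size at which two successive bootstrap distributions are closest. Its theory treats these distributions as known, while a user has only $B$ draws from each. We determine what the rule then does. Let $n^{-\kappa}$ be the error at the best $m$. Under rate conditions, if $B=o(n^{2\kappa})$ the selected size tracks neither the theoretical choice nor any other function of the data. If $B=n^{b+o(1)}$ with $b<2\kappa$, then $\log m/\log n$ is asymptotically uniform on an explicit interval, and as $B\to\infty$ selection halves the Monte Carlo variance. With ties broken at random, consistency no longer needs the identifiability conditions of the exact rule. For Bonferroni's statistic the rule is consistent below $B=n^{2/3}$ and inconsistent above. The proofs rest on a finite sample inequality, which also shows that the two-sided Kolmogorov–Smirnov test for two samples of equal size is unbiased.

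*Key words and phrases.* m out of n bootstrap, number of resamples, Monte Carlo error, unbiased test, extremes.

## 1 Introduction

When Efron's bootstrap is inconsistent, resamples of size $m=o(n)$ usually restore consistency (Bickel et al. [1997], Politis and Romano [1994]). A rule due to Bickel, Götze and van Zwet picks $m$ from a geometric grid by minimizing the distance between successive bootstrap distributions. Götze and Račkauskas [2001] and Bickel and Sakov [2005], hereafter BS, gave conditions under which this choice has the optimal order. BS also show that it is asymptotic to $n$ when Efron's bootstrap has a nontrivial Edgeworth expansion. When the bootstrap fails they obtain $m\to\infty$ and $m/n\to0$, provided that different unsuitable values of $m$ lead to different limits (their conditions (A.3) and (A.5)).

These results concern exact bootstrap distributions. In use, each is replaced by the empirical distribution of $B$ replicates. For a resample size fixed in advance, the effect of a finite $B$ has been studied by Hall [1986], Andrews and Buchinsky [2000], Lam [2022], and Paul and Kuchibhotla [2026]. We know of no analysis in which the replicates also select $m$. Table 3 of BS suggests that this matters. For the mean of 500 exponential observations the theory predicts a choice near 500, but the simulated choices have mean 195 and standard deviation 156.

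We ask what the simulated rule selects, and whether the resulting estimate is valid. Until $B$ reaches the inverse square of the optimal error, the rule turns out to be a lottery among those $m$ whose error is hidden by the simulation noise. In particular, recovering $m=n$ in the regular case requires $B/n\to\infty$. The lottery also protects the rule. A short stretch of the grid on which the bootstrap distribution is stable but wrong captures the exact rule, yet has little chance against a long stretch on which it is right. So increasing $B$ can destroy consistency.

To prove this one must rule out that samples from two different distributions look closer than samples from a common one. The Gaussian analogue is the inequality of Anderson [1955]. In finite samples the statement is that the Kolmogorov–Smirnov test is unbiased. This is false for one sample (Massey [1950]), and false in general for two samples of unequal sizes (Gordon and Klebanov [2010]). For two samples of size two it follows from Lehmann [1951]. We prove it for all equal sizes, which is the case the rule needs and one for which we know of no earlier proof.

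Section 2 defines the simulated rule. Section 3 gives the inequality, a finite sample bound on the selection probabilities, the limit laws, and the case in which Efron's bootstrap works. Section 4 treats extrema, and Section 5 returns to the table of BS. Technical lemmas are in the Appendix.

## 2 The simulated rule

Let $X_1,\dots,X_n$ be iid from $F$, and let $T_n=T_n(X_1,\dots,X_n,F)$ have limiting distribution function $L$. Let $L^*_{m,n}$ be the bootstrap distribution function of $T_m^*$ for resamples of size $m$. We write $\|\cdot\|$ for the sup norm, and $P^*,E^*$ for probability and expectation given the data. Fix $0<q<1$ and put

$$m_j=\lceil q^jn\rceil,\qquad L_j^*=L^*_{m_j,n},\qquad 0\le j\le J. \tag{1}$$

Here $J$ is such that the $m_j$ are distinct and $m_J$ stays bounded. Thus $J\sim\log n/\log(1/q)$, and the ratios $m_{j+1}/m_j$ lie in a compact subset of $(0,1)$. The *exact rule* takes for $\hat m$ the largest $m_j$ minimizing

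$$D_j=\|L_j^*-L_{j+1}^*\|,\qquad 0\le j<J.$$

The *simulated rule*, with $B=B_n\ge1$, is as follows.

1. For each $j$ draw $B$ replicates from $L_j^*$, all independently given the data. Let $\tilde L_j$ be their empirical distribution function.
2. Pool sets $j$ and $j+1$ in increasing order, ordering equal values by independent uniform labels. Let $R_j$ be the largest absolute difference between the counts from the two sets in an initial segment.
3. Let $\tilde\jmath$ minimize $R_j+V_j$, where the $V_j$ are independent uniforms on $(0,1)$. This minimizes $R_j$ and breaks ties at random.
4. Put $\tilde m=m_{\tilde\jmath}$ and $\tilde L=\tilde L_{\tilde\jmath}$.

We always have $R_j\ge B\|\tilde L_j-\tilde L_{j+1}\|$, with equality if the two sets share no value. So this is the procedure of BS except for the treatment of ties. Theorem 3(c) covers their convention.

We shall use a representation by uniform variables. For a distribution function $G$ put $\bar G(x,w)=(1-w)G(x-)+wG(x)$, which is nondecreasing in the lexicographic order. If $T$ is a replicate from $L_j^*$ with label $\xi$, then $\bar L_j^*(T,\xi)$ is uniform. Let $\mathbb U_j$ be the empirical distribution function of these $B$ uniforms. The $\mathbb U_j$ are iid and independent of the data.

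Let $H=(L_j^*+L_{j+1}^*)/2$. The increments of $\bar L_j^*$ and $\bar L_{j+1}^*$ are at most twice those of $\bar H$. Hence $\bar L_j^*=G_j\circ\bar H$ and $\bar L_{j+1}^*=G_j'\circ\bar H$ for continuous distribution functions $G_j,G_j'$ on $[0,1]$. The map $\bar H$ turns the two labeled sets into samples from $G_j$ and $G_j'$, and almost surely keeps their order. Therefore

$$\tilde L_j=\mathbb U_j\circ L_j^*,\qquad R_j=B\|\mathbb U_j\circ G_j-\mathbb U_{j+1}\circ G_j'\|,\qquad \|G_j-G_j'\|=D_j. \tag{2}$$

The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $P(\|\mathbb U_j-\mathrm{id}\|>x)\le2e^{-2Bx^2}$ (Massart [1990]), gives

$$P^*(|R_j/B-D_j|>x)\le4e^{-Bx^2/2}. \tag{3}$$

The same bound holds with $\|\tilde L_j-\tilde L_{j+1}\|$ in place of $R_j/B$.

Let $R_j^0=B\|\mathbb U_j-\mathbb U_{j+1}\|$, and let $K_B$ be the continuous distribution function of $R_j^0+V_j$. Define

$$\pi_j=K_B(R_j+V_j),\qquad \pi_j^0=K_B(R_j^0+V_j).$$

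Then $\tilde\jmath$ minimizes $\pi_j$, and each $\pi_j^0$ is uniform. Given the data, $\pi_j$ and $\pi_j^0$ depend only on $V_j$ and the labeled sets $j$ and $j+1$.

## 3 General behavior of the simulated rule

### 3.1 A comparison inequality

**Theorem 1.** Let $G,G'$ be any distribution functions and let $H=(G+G')/2$. Let $\hat G,\hat G',\hat H,\hat H'$ be the empirical distribution functions of independent samples of size $B$ from $G,G',H,H$. For all $x_1<\dots<x_k$ and $c_1,\dots,c_k\ge0$,

$$P\big(|\hat G(x_l)-\hat G'(x_l)|\le c_l\text{ for all }l\big)\le P\big(|\hat H(x_l)-\hat H'(x_l)|\le c_l\text{ for all }l\big). \tag{4}$$

Consequently $\|\hat G-\hat G'\|$ is stochastically at least as large as $\|\hat H-\hat H'\|$. In particular, for continuous distributions and equal sample sizes, the two-sided Kolmogorov–Smirnov test is unbiased at every level.

**Proof.** The last two assertions follow from (4) by letting the $x_l$ exhaust the rationals. Both sides of (4) are polynomials in the probabilities that $G$ and $G'$ give to the $k+1$ cells, so we may assume these are all positive. Put

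$$h_l=H(x_l),\qquad f_l=\tfrac12(G-G')(x_l),\qquad d_l=\lfloor Bc_l\rfloor,$$

with $h_0=f_0=f_{k+1}=0$ and $h_{k+1}=1$. Positivity means that $|f_{l+1}-f_l|<h_{l+1}-h_l$ for all $l$. Let $N,N'$ be the counting functions of two independent uniform samples of size $B$, and set

$$\Psi(f)=P\big(|N(h_l+f_l)-N'(h_l-f_l)|\le d_l,\ 1\le l\le k\big).$$

We must show that $\Psi(f)\le\Psi(0)$. We claim that, for $1\le l\le k$,

$$f_l=\max_{0\le i\le k+1}f_i\quad\Longrightarrow\quad \partial\Psi/\partial f_l\le0. \tag{5}$$

Grant (5). For $t\ge0$ the truncation $f\wedge t$ preserves positivity, and the coordinates that move with $t$ are maximal ones. So $\Psi(f\wedge t)$ is nonincreasing in $t$, and $\Psi(f)\le\Psi(f\wedge0)$. Exchanging the samples shows that $\Psi$ is even. Applying the same bound to $-(f\wedge0)$ gives $\Psi(f\wedge0)\le\Psi(0)$, as required.

To prove (5), write $x=h_l+f_l$, $y=h_l-f_l$ and $d=d_l$. Identify finite sets with increasing tuples, measured by Lebesgue measure. Let $\Lambda(a,a')$ be the volume of the configurations with $a$ first-sample points in $(0,x)$ and $a'$ second-sample points in $(0,y)$ that satisfy the constraints of index $i<l$.

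*Because the sample sizes are equal*, a constraint of index $i>l$ can be restated: the numbers of points to the right of $h_i+f_i$ and $h_i-f_i$, in the respective samples, differ by at most $d_i$. Let $\Gamma(v,v')$ be the volume of the configurations with $v$ first-sample points in $(x,1)$ and $v'$ second-sample points in $(y,1)$ that satisfy these constraints.

A small increase in $x$ changes the event only if a first-sample point is passed. This repairs constraint $l$ when the difference of counts was $-d-1$, and breaks it when the difference was $d$. The ordered samples have joint density $(B!)^2$. Hence, with sums over $a,v\ge0$ such that $a+v=B-1-d$,

$$\frac{\partial_x\Psi}{(B!)^2}=\sum\big[\Lambda(a,a+d+1)\Gamma(v+d,v)-\Lambda(a+d,a)\Gamma(v,v+d+1)\big].$$

In the same way,

$$\frac{\partial_y\Psi}{(B!)^2}=\sum\big[\Lambda(a+d+1,a)\Gamma(v,v+d)-\Lambda(a,a+d)\Gamma(v+d+1,v)\big].$$

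Since $\partial/\partial f_l=\partial_x-\partial_y$, claim (5) follows term by term once we know that

$$\Lambda(a,a+r)\le\Lambda(a+r,a),\qquad \Gamma(v+r,v)\le\Gamma(v,v+r),\qquad r\ge0. \tag{6}$$

Measure distances backward, from $x$ in the first sample and from $y$ in the second. Boundary $i<l$ lies at distances $s_i=x-h_i-f_i$ and $t_i=y-h_i+f_i$. We have $s_i-t_i=2(f_l-f_i)\ge0$, including for the endpoint $i=0$. Lemma 1 (see the Appendix) now gives the first inequality in (6). The second follows by measuring forward, with the roles of the samples exchanged. □

Apply Theorem 1 to the continuous $G_j,G_j'$ in (2). For every data set, every $B$ and every $j$,

$$P^*(\pi_j\le u)\le u,\qquad u\ge0. \tag{7}$$

### 3.2 Order of the selected size

The next bound makes no assumption on the statistic or on $F$.

**Theorem 2.** There is an absolute constant $C$ such that, whenever $N\ge2$ of the indices satisfy $\sqrt B\,D_j\le\epsilon$,

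$$\max_{0\le j<J}P^*(\tilde\jmath=j)\le\frac2{N-1}+C\epsilon^{1/12}.$$

**Proof.** Fix $j$. Delete $j-1,j,j+1$ from the $N$ indices, and let $I$ be the larger parity class of the rest. Then $|I|+1\ge(N-1)/2$, and the $\pi_i$ for $i\in I\cup\{j\}$ are conditionally independent. By (7), reading an empty minimum as 1,

$$P^*(\tilde\jmath=j)\le P^*\Big(\pi_j\le\min_{i\in I}\pi_i\Big)\le E^*\min_{i\in I}\pi_i.$$

Lemma 2(iii) gives $E^*|\pi_i-\pi_i^0|\le\delta^2$ for $i\in I$, where $\delta$ is a constant multiple of $\epsilon^{1/12}$. Hence $P^*(\pi_i>u)\le1-u+2\delta$ for $2\delta\le u\le1$. Integrating the product of these bounds gives $E^*\min_I\pi_i\le2\delta+1/(|I|+1)$. □

**Corollary 1.** Suppose there are indices $j_n$ with $J-j_n\to\infty$ and $\sqrt B\,D_{j_n+i}\xrightarrow{p}0$ for each fixed $i\ge0$. Then $|\log(\tilde m/m')|\xrightarrow{p}\infty$ for every positive function $m'$ of the data, including $\hat m$. In particular,

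$$\tilde m\xrightarrow{p}\infty,\qquad \tilde m/n\xrightarrow{p}0.$$

**Proof.** By Theorem 2, $\max_jP^*(\tilde\jmath=j)\xrightarrow{p}0$. Only boundedly many grid points lie within a fixed factor of $m'$. For the last assertion take $m'=1$ and $m'=n$. □

The display is the conclusion of Theorem 1 of BS. If $B$ is bounded or grows slowly enough, our hypothesis follows from their (A.1) and (A.2) alone. These say that $L$ is continuous and that $\|L^*_{m,n}-L\|\xrightarrow{p}0$ whenever $m\to\infty$ and $m/n\to0$.

### 3.3 Limit laws of the selected size and of the estimate

The expansions in Section 3.3 of BS lead to errors of order

$$e(m)=m^{-\alpha}+m^\beta n^{-\gamma}.$$

We take $\alpha,\gamma>0$ and $0\le\beta\le\gamma\le\alpha+\beta$. This covers $\beta=\gamma$, typical of bootstrap failure, and $\beta=0$, $\alpha=\gamma=1/2$, typical of success. The minimum of $e$ has order $n^{-\kappa}$, where $\kappa=\alpha\gamma/(\alpha+\beta)$. In place of expansions we use two bounds.

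(R.1) $E\|L_j^*-L\|\le Ce(m_j)$ for all $n$ and $j$.

(R.2) For each $\epsilon>0$, $P\big(D_j\ge n^{-\epsilon}e(m_j)\text{ for all }j<J\big)\to1$.

For $0\le b<2\kappa$ define

$$I_b=\{s\in[0,1]:\min(\alpha s,\gamma-\beta s)\ge b/2\},\qquad \mathcal J(b)=\{j<J:\log m_j/\log n\in I_b\}.$$

The interval $I_b$ has positive length, and $I_0=[0,1]$.

**Theorem 3.** Let $\log B/\log n\to b<2\kappa$. Assume (R.1), and if $b>0$ also (R.2).

(a) The total variation distance between the conditional law of $\tilde\jmath$ and the uniform law on $\mathcal J(b)$ tends to 0 in probability. Thus $\log\tilde m/\log n$ is asymptotically uniform on $I_b$ and independent of the data.

(b) If $B\to\infty$, then conditionally on the data, in probability,

$$\sqrt{2B}\,(\tilde L-L)\Rightarrow W^\circ\circ L\quad\text{in }\ell^\infty(\mathbb R),$$

where $W^\circ$ is a Brownian bridge.

(c) If $b>0$ and $L$ is continuous, (a) and (b) hold for any minimizer of $\|\tilde L_j-\tilde L_{j+1}\|$, and so for the convention of BS.

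For $B$ ordinary draws from $L$, the normalization in (b) would be $\sqrt B$. The selected sample nearly coincides with its neighbor and inherits the precision of their union. The mechanism resembles rerandomization (Morgan and Rubin [2012]).

**Proof.** Fix $\epsilon>0$ with $b+\epsilon<2\kappa$, and with $\epsilon<b/4$ if $b>0$. Put

$$\mathcal A=\mathcal J(b+\epsilon),\qquad \mathcal C=\mathcal J(\max(b-\epsilon,0)),\qquad N=|\mathcal A|.$$

Then $N\asymp\log n$ and $|\mathcal C\setminus\mathcal A|/N=O(\epsilon)+o(1)$. By (R.1), Markov's inequality and (R.2), with probability tending to one the data satisfy

$$\sqrt B\big(\|L_j^*-L\|+\|L_{j+1}^*-L\|\big)\le n^{-\epsilon/4}\ \ (j\in\mathcal A),\qquad \sqrt B\,D_j\ge n^{\epsilon/4}\ \ (j\notin\mathcal C).$$

The second requirement is empty when $b=0$. Fix such data and let $\delta=(\log n)^{-2}$.

By Lemma 2(iii), Markov's inequality and (3), there is an event $\Omega$ with $P^*(\Omega)\to1$ on which

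$$|\pi_j-\pi_j^0|\le\delta\ \ (j\in\mathcal A),\qquad \sqrt B\,\|\tilde L_j-\tilde L_{j+1}\|\ge1\ \ (j\notin\mathcal C).$$

On $\Omega$ we have $\pi_{\tilde\jmath}\le\min_{\mathcal A}\pi_i^0+\delta$, which tends to 0 in probability by Lemma 3. If $B\to\infty$, Lemma 2(ii) then gives $R_{\tilde\jmath}=o_p(\sqrt B)$. After removing an event of vanishing probability from $\Omega$, we therefore have on $\Omega$

$$\tilde\jmath\in\mathcal C,\qquad \pi_{\tilde\jmath}\le\min_{i\in\mathcal A}\pi_i^0+2\delta. \tag{8}$$

The proofs of (a) and (b) use no other property of $\tilde\jmath$.

(a) Let $M_j=\min\{\pi_i^0:i\in\mathcal A,\ |i-j|\ge2\}$. This is independent of $V_j$ and of sets $j,j+1$. By Lemma 3, $EM_j\le(1+o(1))/N$ uniformly in $j$. By (7) and (8), for every $j$,

$$P^*(\tilde\jmath=j,\Omega)\le EM_j+2\delta\le(1+o(1))/N. \tag{9}$$

Let $Z_j=(\mathbb U_j+\mathbb U_{j+1})/2$, the empirical distribution function of $2B$ uniforms. Ranks are independent of order statistics, so $Z_j$, $\pi_j^0$ and $M_j$ are independent. Thus for $j\in\mathcal A$ and measurable $S$,

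$$P^*(\tilde\jmath=j,\ Z_j\in S,\ \Omega)\le P(\pi_j^0\le M_j+3\delta)P(Z_0\in S)\le\frac{1+o(1)}N\,P(Z_0\in S). \tag{10}$$

By (9), the event $\Omega\cap\{\tilde\jmath\in\mathcal A\}$ has probability at least $1-O(\epsilon)-o(1)$. Together with (10), this puts the law of $(\tilde\jmath,Z_{\tilde\jmath})$ within total variation distance $O(\epsilon)+o(1)$ of the product of the uniform law on $\mathcal A$ and the law of $Z_0$. Letting $\epsilon\downarrow0$ proves (a).

(b) On the same event $\pi^0_{\tilde\jmath}\to0$ in probability. Hence $\|\mathbb U_{\tilde\jmath}-Z_{\tilde\jmath}\|=R^0_{\tilde\jmath}/(2B)=o_p(B^{-1/2})$. Also $\sqrt B\|L^*_{\tilde\jmath}-L\|\to0$. By (2),

$$\sqrt{2B}\,(\tilde L-L)=\sqrt{2B}\,(Z_{\tilde\jmath}-\mathrm{id})\circ L^*_{\tilde\jmath}+o_p(1).$$

Apply the total variation bound, Donsker's theorem for $Z_0$ and the uniform continuity of $W^\circ$. Then let $\epsilon\downarrow0$.

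(c) Let $j'$ minimize $R_j'=B\|\tilde L_j-\tilde L_{j+1}\|$. Since $R'_{j'}\le R_{\tilde\jmath}=o_p(\sqrt B)$, we have $j'\in\mathcal C$ with probability tending to one. By (R.1) and the continuity of $L$, we may assume that for $j\in\mathcal C$ all atoms of $L_j^*$ and $L_{j+1}^*$ have mass at most $\eta=n^{-b/4}$.

Let $\omega_j$ be the modulus of continuity of $\sqrt B(\mathbb U_j-\mathrm{id})$. At an atom $x$ of either law, $\mathbb U_j(\bar L_j^*(x,w))$ is within $\omega_j(\eta)/\sqrt B$ of $(1-w)\tilde L_j(x-)+w\tilde L_j(x)$, and likewise for $j+1$. So

$$0\le R_j-R_j'\le\sqrt B\,\big(\omega_j(\eta)+\omega_{j+1}(\eta)\big).$$

By Lemma 2(i), there is $c>0$ such that with probability tending to one this is at most $n^{-c}\sqrt B$ for all $j\in\mathcal C$. Then $R_{j'}\le R_{\tilde\jmath}+n^{-c}\sqrt B$, and Lemma 2(ii) gives $\pi_{j'}\le\pi_{\tilde\jmath}+\delta$ for large $n$. Hence $j'$ satisfies (8). □

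Consistency holds up to the threshold, without any lower bound on the $D_j$.

**Corollary 2.** If (R.1) holds, $B\to\infty$ and $B=o(n^{2\kappa})$, then the conclusions of Corollary 1 hold and $\|\tilde L-L\|\xrightarrow{p}0$.

**Proof.** Corollary 1 applies with $m_{j_n}\asymp n^{\gamma/(\alpha+\beta)}$. So for fixed $k$ we have $k\le\tilde\jmath\le J-k$ with probability tending to one. The sum of $e(m_j)$ over this range tends to 0 as $n\to\infty$ and then $k\to\infty$. By (R.1), $\|L^*_{\tilde\jmath}-L\|\xrightarrow{p}0$. Along subsequences with $B\ge\log n$, the DKW inequality gives $\max_j\|\tilde L_j-L_j^*\|\xrightarrow{p}0$. Along subsequences with $B<\log n$, use Theorem 3(b) with $b=0$. □

### 3.4 The case in which the n-bootstrap works

BS obtain $\hat m/n\to1$ from the approximation $D_j\approx c\,m_j^{-1/2}$. Here $c=(q^{-1/2}-1)\|A_1\|$, and $A_1$ is the first Edgeworth term.

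**Theorem 4.** Suppose that $\sqrt{m_j}\,D_j\xrightarrow{p}c>0$ for each fixed $j$, and that $\min_j\sqrt{m_j}\,D_j$ is bounded away from 0 in probability. Then $P(\tilde m=n)\to1$ if and only if $B/n\to\infty$. If $B/n\to0$, then $\tilde m/n\xrightarrow{p}0$.

**Proof.** The last assertion is Corollary 1 with $j_n=0$.

Let $B/n\to\infty$. Taking $x=\epsilon D_j$ in (3) and summing over the geometric grid gives $\max_j|R_j/(BD_j)-1|\xrightarrow{p}0$. Since $\min_{j\ge1}D_j/D_0\xrightarrow{p}q^{-1/2}>1$, it follows that $P(\tilde\jmath=0)\to1$.

Conversely, let $B=O(n)$ along a subsequence. By the last assertion we may assume $B\to\infty$. By (3) there is a constant $M$ such that $P^*(R_2\le M\sqrt B)\ge1/2$ with probability tending to one. By Theorem 1, $P^*(R_0>M\sqrt B)\ge P(R_0^0>M\sqrt B)$, which has a positive limit. As $R_0$ and $R_2$ are conditionally independent, $P(\tilde\jmath\ne0)$ stays away from 0. □

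## 4 Extrema

### 4.1 Confidence bounds with a fixed number of replicates

For a prescribed consistent choice of $m$, the probability that $T_n$ lies below the $k$th smallest of $B$ replicates tends to $k/(B+1)$ (Hall [1986]). Selection changes this limit. Let $\tilde T_{(k)}$ be the $k$th smallest replicate in the selected set.

**Theorem 5.** Assume (A.1) and (A.2) of BS, as stated in Section 3.2. For fixed $B$ and $1\le k\le B$,

$$P(T_n<\tilde T_{(k)})\to\frac{4k-1}{4B+2}.$$

**Proof.** The assumptions give $J^{-1}\sum_jE\|L_j^*-L\|\to0$. By Lemma 2(iii), $R_j=R_j^0$ for all but $o_p(J)$ indices.

Let $U_{j(k)}$ be the $k$th smallest uniform in set $j$, and let $u=L(T_n)$. By (2), $T_n$ lies below the $k$th replicate of set $j$ exactly when $U_{j(k)}>L_j^*(T_n)$. This event differs from $\{U_{j(k)}>u\}$ with conditional probability at most $B\|L_j^*-L\|$.

The smallest possible value of $R_j$ is 1. Given the replicates, $\tilde\jmath$ is uniform on $\{j:R_j=1\}$ whenever that set is nonempty. The law of large numbers for bounded 1-dependent variables therefore gives

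$$P^*(T_n<\tilde T_{(k)})=P^*(U_{0(k)}>u\mid R_0^0=1)+o_p(1).$$

Since $u$ is asymptotically uniform, the required limit is $E(U_{0(k)}\mid R_0^0=1)$.

Now $R_0^0=1$ means that, for every $i$, the pooled observations of ranks $2i-1$ and $2i$ come from different samples. Given this event, $U_{0(k)}$ has pooled rank $2k-1$ or $2k$ with equal probability, independently of the pooled order statistics. Its mean is $(2k-\frac12)/(2B+1)$. □

BS verify (A.1) and (A.2) for $T_n=a_n(X_{(n)}-F^{-1}(1-1/n))$ under their von Mises conditions (proof of their Theorem 4). The upper bound $X_{(n)}-\tilde T_{(k)}/a_n$ for $F^{-1}(1-1/n)$ therefore has limiting coverage $1-(4k-1)/(4B+2)$. This exceeds the nominal $1-k/(B+1)$ whenever $k<(B+1)/2$. For $B=19$ and $k=1$ it is $25/26$ instead of $0.95$.

### 4.2 More replicates can destroy consistency

Let the $X_i$ be uniform on $(0,1)$. For $\tau\in\{1,\infty\}$ put

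$$T_n=\min(nX_{(1)},\tau),\qquad T_m^*=\min(mX^*_{(1)},\tau).$$

For $\tau=\infty$ this is the normalized minimum. For $\tau=1$ it is Bonferroni's combination of $n$ independent p-values. The limit $L$ is the law of the minimum of $\tau$ and a standard exponential variable.

**Theorem 6.** Let $B\to\infty$ and $\log B/\log n\to b$.

(a) Let $\tau=\infty$. If $b<2/3$, then $\log\tilde m/\log n$ is asymptotically uniform on $[b/2,1-b]$. If $b>2/3$, it tends to $1/3$ in probability.

(b) Let $\tau=1$. If $b<2/3$, then $\|\tilde L-L\|\xrightarrow{p}0$. If $b>2/3$, then

$$\liminf P\big(\|\tilde L-L\|=1-e^{-1}\big)\ge e^{-1/q}.$$

The same lower bound holds for the exact rule.

**Proof.** By Lemma 4, (R.1) holds with $\alpha=1$ and $\beta=\gamma=1/2$, so $\kappa=1/3$. Condition (R.2) holds when $\tau=\infty$. The assertions for $b<2/3$ follow from Theorem 3 and Corollary 2.

Let $b>2/3$. By Lemma 4 there is $c>0$ such that, with probability tending to one, every $j$ with $m_{j+1}X_{(1)}<\tau$ has $\sqrt B\,D_j\ge n^c$. By (3), $R_j/(BD_j)\xrightarrow{p}1$ uniformly over these $j$.

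If $\tau=\infty$, this covers all $j$, so $D_{\tilde\jmath}=O_p(n^{-1/3})$. By (R.2), $e(\tilde m)=O_p(n^{-1/3+\epsilon})$ for every $\epsilon>0$, which proves (a).

If $\tau=1$, consider the event $m_1X_{(1)}\ge1$, whose probability tends to $e^{-1/q}$. On it $L_0^*$ and $L_1^*$ are both the point mass at 1, so $\hat m=n$. Also $R_0=O_p(\sqrt B)$ there. Outside an event of vanishing probability, the simulated rule must then choose a $j$ with $m_{j+1}X_{(1)}\ge1$. Both rules return the point mass at 1, whose distance from $L$ is $1-e^{-1}$. □

The positive half of (b) uses the random ordering of equal replicates. Without it, two samples from the same point mass are at distance 0 for every $B$.

## 5 The published simulations

BS use $q=0.75$ and $B=1000$. For the standardized mean of exponential data, the constant in Theorem 4 is about $0.021$, so $D_0\approx0.002$ at $n=100$. Two independent samples of size 1000 from a common continuous law are at mean distance about $0.039$. These two quantities would be equal at $B\approx3600\,n$. For normal data the first Edgeworth term vanishes, and the $D_j$ are smaller still.

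We should therefore expect a lottery in the seven columns of their Table 3 in which Efron's bootstrap works. BS do not report where their grid stops. For each column we took the uniform law on the $N$ largest grid points, with $N$ chosen to give the closest mean. The standard deviation and the median then provide two checks.

| Statistic | $F$ | $n$ | Reported mean, SD, median | $N$ | Uniform mean, SD, median |
|---|---|---|---|---|---|
| mean | exponential | 100 | 54, 29, 57 | 6 | 55, 26, 43–57 |
| mean | exponential | 500 | 195, 156, 159 | 10 | 189, 146, 119–159 |
| mean | normal | 100 | 37, 29, 24 | 10 | 38, 29, 24–32 |
| mean | normal | 500 | 132, 149, 67 | 15 | 132, 144, 67 |
| $t$ | normal | 100 | 58, 27, 57 | 6 | 55, 26, 43–57 |
| $t$ | normal | 500 | 188, 154, 119 | 10 | 189, 146, 119–159 |
| $t$ | normal | 1000 | 315, 298, 178 | 12 | 323, 293, 178–238 |

Every reported median is a median of the fitted law, and the standard deviations agree to about 10% or better. This is a one-parameter fit to published figures; we ran no new simulations. Our theorems assume the sup distance and independent replicates for different $m$. We have not treated other metrics or nested resamples.

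## A Appendix

The first lemma uses the classical reflection principle, which Gnedenko and Korolyuk [1951] applied to the null law of the two-sample statistic. Here we reflect where the two counting functions meet at a common argument, although the constraints compare them at different arguments.

**Lemma 1.** Let $s_i\ge t_i>0$ for $0\le i\le k$. For finite sets $S\subset(0,s_0)$ and $S'\subset(0,t_0)$, let $A(u)$ and $A'(u)$ count their points exceeding $u$. Let $\Lambda(a,a')$ be the volume of the pairs with $|S|=a$, $|S'|=a'$ and

$$|A(s_i)-A'(t_i)|\le d_i,\qquad1\le i\le k.$$

Then $\Lambda(a,a')\le\Lambda(a',a)$ whenever $a\le a'$.

**Proof.** We may assume that $a<a'$ and that all points are distinct. The function $A'-A$ starts at a positive value, moves by unit steps, and is nonpositive at the last point of $S'$. Let $u_0<t_0$ be its first zero.

Move every point in $(0,u_0]$ to the other set. The new sets lie in the required intervals, since $u_0<t_0\le s_0$. Their counting functions $A_1,A_1'$ equal $A',A$ on $[0,u_0]$ and $A,A'$ on $[u_0,\infty)$. In particular their sizes are $a',a$. The map is injective, because $u_0$ is also the first zero of $A_1'-A_1$. It preserves volume, because it is piecewise a permutation of coordinates.

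It remains to check the constraints. Let $s\ge t$. If $t\ge u_0$, nothing has changed. Let $t<u_0$. We have $A_1\ge A$ and $A_1'\le A'$ everywhere, and all four functions are nonincreasing. Therefore

$$A(s)-A'(t)\le A_1(s)-A_1'(t)\le A_1(t)-A_1'(t)=A'(t)-A(t)\le A'(t)-A(s).$$

Thus $|A_1(s)-A_1'(t)|\le|A(s)-A'(t)|$. □

**Lemma 2.** Let $K$ be the distribution function of $\|W^\circ\|$, which is Lipschitz and is positive on $(0,\infty)$. Let $\omega_j$ be the modulus of continuity of $\sqrt B(\mathbb U_j-\mathrm{id})$. There is an absolute constant $C$ such that, for all $B\ge1$:

(i) $E\omega_j(\eta)\le C(\eta^{1/3}+B^{-1/3})$ for $0\le\eta\le1$;

(ii) $\sup_y|K_B(y\sqrt{2B})-K(y)|\le CB^{-1/3}$;

(iii) $P^*(R_j\ne R_j^0)\le2B^2D_j$ and $E^*|\pi_j-\pi_j^0|\le C(\sqrt B\,D_j)^{1/6}$.

**Proof.** Komlós et al. [1975] construct a Brownian bridge $W_j^\circ$ such that, with absolute positive constants and for all $x>0$,

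$$P\big(\|\sqrt B(\mathbb U_j-\mathrm{id})-W_j^\circ\|>(C_1\log B+x)/\sqrt B\big)\le C_2e^{-C_3x}.$$

The expected modulus of continuity of a bridge is $O(\eta^{1/3})$, which gives (i). Applying the construction independently to two samples, and using $0<V_j<1$ and the Lipschitz property of $K$, gives (ii).

For (iii), suppose that every uniform in set $j$ is more than $D_j$ from every uniform in set $j+1$. Since $\|G_j-G_j'\|=D_j$, the two sets of replicates then interleave exactly as the uniforms do, and $R_j=R_j^0$. The exceptional probability is at most $2B^2D_j$.

For the second bound put $\epsilon=\sqrt B\,D_j$. We may assume $0<\epsilon\le1$. If $B\le\epsilon^{-1/2}$, then $2B^2D_j\le2\epsilon^{1/4}$, which suffices. Otherwise $B^{-1/3}<\epsilon^{1/6}$. By (2) and the continuity of $G_j$,

$$|R_j-R_j^0|/\sqrt B\le\sqrt B\,\|\mathbb U_{j+1}\circ G_j-\mathbb U_{j+1}\circ G_j'\|\le\epsilon+\omega_{j+1}(D_j).$$

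By (i) the right side has expectation $O(\epsilon^{1/6})$. By (ii), $|\pi_j-\pi_j^0|\le C(|R_j-R_j^0|/\sqrt B+B^{-1/3})$, and the bound follows. □

**Lemma 3.** Let $I$ be an interval of $N$ integers from which at most three consecutive integers have been removed. As $N\to\infty$, uniformly in $B$ and $I$,

$$E\min_{i\in I}\pi_i^0\le(1+o(1))/N.$$

**Proof.** We use the blocking argument for extremes of finitely dependent sequences (compare Watson [1954]). We first show that

$$\rho(u)=\sup_BP(\pi_1^0\le u\mid\pi_0^0\le u)\to0\qquad\text{as }u\downarrow0.$$

It suffices to treat sequences along which $B$ is fixed or tends to infinity. If $B$ is fixed and $u$ is small, $\pi_1^0\le u$ forces $V_1\le u/P(R_1^0=1)$, and $V_1$ is independent of $\pi_0^0$. If $B\to\infty$, Lemma 2(ii) shows that $\pi_1^0\le u$ forces $R_1^0\le r$ for some deterministic $r=o(\sqrt B)$. Given $\mathbb U_0,\mathbb U_1,V_0$, this confines the binomial variable $B\,\mathbb U_2(1/2)$ to at most $2r+1$ values. That has probability $O((r+1)/\sqrt B)=o(1)$.

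Now fix a block length $\ell$. By Bonferroni's inequality, the minimum of $\ell$ consecutive $\pi_i^0$ is at most $u$ with probability at least $\ell u(1-\rho(u)-\ell u)$. The set $I$ contains $N/(\ell+1)-O(1)$ such blocks separated by at least one index, and these blocks are independent. Hence

$$\limsup P\Big(N\min_I\pi_i^0>x\Big)\le e^{-x\ell/(\ell+1)}.$$

Using alternate indices bounds the same probability by $e^{-x/3}$ for $N\ge9$. Integrate over $x$ by dominated convergence, and let $\ell\to\infty$. □

**Lemma 4.** For the statistics of Section 4.2, (R.1) holds with $e(m)=m^{-1}+\sqrt{m/n}$. For each $\epsilon>0$, with probability tending to one, $D_j\ge n^{-\epsilon}e(m_j)$ for all $j$ such that $m_{j+1}X_{(1)}<\tau$.

**Proof.** Let $\hat F_n$ be the empirical distribution function of the data. For $0\le x<\tau$ we have $1-L^*_{m,n}(x)=(1-\hat F_n(x/m))^m$. Since $|(1-x/m)_+^m-e^{-x}|\le1/m$, condition (R.1) follows from

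$$E\sup_{0\le u\le1}\big|(1-\hat F_n(u))^m-(1-u)^m\big|\le C\sqrt{m/n}. \tag{11}$$

For $m=1$ this follows from the DKW inequality. For $m\ge2$ and $l\ge0$, put

$$\Delta_l=m\sup\{|\hat F_n(u)-u|:0\le u\le\min(1,2^l/m)\}.$$

Then $E\Delta_l^2\le C2^lm/n$. When $2^l/m\le1/2$ this is Doob's inequality for the martingale $(\hat F_n(u)-u)/(1-u)$, and otherwise it follows from the DKW inequality. So outside an event of probability $O(m/n)$ we have $\Delta_l\le2^{l-2}$ for all $l\ge1$. The mean value theorem, applied on $[0,1/m]$ and on each $[2^{l-1}/m,2^l/m]$, then bounds the supremum in (11) by

$$\Delta_0+\sum_{l\ge1}\Delta_l\exp(-2^{l-3}).$$

Taking expectations proves (11).

For the lower bound we may take $\epsilon$ small. Write $m=m_j$, $m'=m_{j+1}$ and $\eta=\epsilon/2$. There are three ranges.

If $m\le n^{1/3-\eta}$, evaluate at $x=1/2$. The numbers $(1-1/(2m))^m$ and $(1-1/(2m'))^{m'}$ differ by at least $c/m$. By (11), the random errors are $o_p(1/m)$ simultaneously over this range, because $\sum m_j^{3/2}n^{-1/2}\to0$ there. Also $e(m)\le2/m$, so the bound holds.

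If $n^{1/3-\eta}<m\le n^{1-\eta}$, let $Y=n\hat F_n(1/(2m))$ and $Y'=n\hat F_n(1/(2m'))$. Except with probability $O(n^{-\eta})$, we have $n/(4m')\le Y'\le n/m'$. Given such a $Y'$, the value $L^*_{j+1}(1/2)$ is fixed. The variable $Y$ is then binomial with parameters $Y'$ and $m'/m$, so its point probabilities are $O(\sqrt{m/n})$. The possible values of $(1-Y/n)^m$ are at least $cm/n$ apart. Hence

$$P(D_j\le u\mid Y')\le C\big(u\sqrt{n/m}+\sqrt{m/n}\big).$$

In this range $e(m)\le2n^{3\eta/2}\sqrt{m/n}$. With $u=n^{-\epsilon}e(m)$ the bound is $O(n^{-\epsilon/4})$, and its sum over the $O(\log n)$ indices tends to 0.

If $m>n^{1-\eta}$, evaluate at $x=m'X_{(1)}<\tau$. There $L_j^*(x)=0$, while $L^*_{j+1}(x)=1-(1-1/n)^{m'}\ge cn^{-\eta}$. As $e(m)\le2$, this completes the proof. □
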